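\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bmu}{\bm{\mu}}
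\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[A short error analysis for Stokes Dirichlet control]
{A short error analysis of a two level finite element method for Stokes Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the optimal error estimate of Gudi and Sau for a Stokes Dirichlet boundary control problem on a convex polygon, with an outflow boundary and a box constrained control acting on a straight segment. If the control, the velocity and the adjoint velocity lie in $\bH^{\frac32+\delta}(\Omega)$ and the two pressures lie in $H^{\frac12+\delta}(\Omega)$, where $0<\delta\le\frac12$, then the two level $\mathbf P_1$--$P_0$ method converges with order $\frac12+\delta$ in the energy norm. The existing proof follows Drouet and Hild. It estimates the Signorini term in two ways on each boundary edge and chooses between the results according to the size of the contact set. We replace this by a single pointwise inequality for two functions whose product vanishes. The reduction to the Signorini term is also shortened and does not use the discrete adjoint state. Our constant is independent of the data. The bound contains a pressure term that is absent from the original statement, and an example shows that such a term is needed.
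\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The subject of this paper is the finite element approximation of the control problem
\begin{equation}\label{cost}
\min\ J(\bu,\by)=\frac12\norm{\bu-\bu_d}_{0,\Omega}^2+\frac\rho2\norm{\nabla\by}_{0,\Omega}^2,
\end{equation}
in which the velocity $\bu$ and the control $\by$ are linked by the Stokes system
\begin{equation}\label{stokes}
\begin{gathered}
-\Delta\bu+\nabla p=\bff,\qquad \nabla\cdot\bu=0\quad\text{in }\Omega,\\
\bu=\by\ \text{ on }\Gamma_C,\qquad \bu=\bo\ \text{ on }\Gamma_D,\qquad
\frac{\partial\bu}{\partial\bn}-p\bn=\bo\ \text{ on }\Gamma_N,
\end{gathered}
\end{equation}
and the control is restricted by $\by_a\le\by\le\by_b$ on $\Gamma_C$. Here $\Omega$ is a convex polygon, $\Gamma_C$ is a straight segment, and the bounds are constant vectors.

Error analysis for elliptic control problems goes back to Falk \cite{Falk73} and Geveci \cite{Geveci}. Dirichlet controls have been sought in $L^2(\partial\Omega)$ \cite{CR}, in $H^{1/2}(\partial\Omega)$ \cite{OPS}, and, as in \eqref{cost}, among the traces of functions in $H^1(\Omega)$ \cite{CGN,GS20}. Energy space control of Stokes flow under a zero flux condition is studied in \cite{GMSZ}. The formulation \eqref{cost}--\eqref{stokes} and its two level discretization are due to Gudi and Sau \cite{GS}. Their main result \cite[Theorem 4.3]{GS} gives
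\[
\rho\norm{\nabla(\by-\by_h)}_{0,\Omega}+\norm{\bu-\bu_h}_{0,\Omega}=O(h^{\frac12+\delta}),\qquad 0<\delta\le\tfrac12,
\]
when the control and the state and adjoint velocities are in $\bH^{\frac32+\delta}(\Omega)$ and the pressures are in $H^{\frac12+\delta}(\Omega)$. Nothing is assumed about the set where the constraints are active.

The difficulty is that $\by$ solves a Signorini problem. If $\bmu$ is its contact stress and $\cJ_h$ is the Lagrange interpolation operator, one has to show that
\begin{equation}\label{goal}
\int_{\Gamma_C}\bmu\cdot(\cJ_h\by-\by)\,ds=O(h^{1+2\delta}).
\end{equation}
For unilateral contact, a bound of this order without hypotheses on the contact set was long unavailable. After progress by Hild and Renard \cite{HR}, it was obtained by Drouet and Hild \cite{DH}. They prove local $L^1$ and $L^2$ bounds for the stress and for the tangential derivative in terms of the measures of the contact and noncontact parts of an edge. These lead to two estimates of the integral over that edge, each of which degenerates when one of the parts is small, and the larger part decides which estimate is used. This is the argument in \cite{GS}, and a two case argument also appears in the later work \cite{BGK}. For the scalar Signorini problem there is a different approach through supercloseness, aimed at non-energy norms \cite{CH}.

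We prove \eqref{goal} without measuring the contact set. If two functions satisfy $\alpha\beta=0$, then
\begin{equation}\label{key}
|\alpha(s)|\,|\beta(t)|\le|\alpha(s)-\alpha(t)|\,|\beta(s)-\beta(t)|\qquad\text{for all }s,t.
\end{equation}
Take for $\alpha$ a component of $\bmu$ and for $\beta$ the same component of the tangential derivative $\by'$, and integrate over $e\times e$ for an edge $e$. The left side then dominates the contribution of $e$ to \eqref{goal}. By the Cauchy--Schwarz inequality, the right side is at most $h^{1+2\delta}$ times a product of two $H^\delta(e)$ seminorms.

The idea of exploiting that $\bmu$ and $\by'$ vanish on complementary sets, through the double integral form of the seminorms, belongs to \cite{HR,DH}. Integrating a product of differences is a classical device, familiar from Korkine's proof of Chebyshev's integral inequality \cite{MPF}. Our contribution is to estimate the two factors together by \eqref{key}, which removes the four local bounds, the two competing estimates and the choice between them. We also shorten the reduction to \eqref{goal}, by applying Falk's argument for variational inequalities \cite{Falk74} to the reduced problem. Only standard facts about Sobolev spaces and the linear Stokes problem are quoted.

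The result is Theorem \ref{thm:main}. Under the $H^2$ regularity of the Stokes problem that is used in \cite{GS}, it has the same powers of $h$ as \cite[Theorem 4.3]{GS}. The order $\frac12+\delta$ itself does not need that regularity. The one difference between the two bounds is a pressure term, which is discussed in Remark \ref{rem:pressure}.

Section \ref{sec:cont} contains the optimality system and the relation between $\bmu$ and $\by'$. Section \ref{sec:disc} describes the discretization, and Section \ref{sec:error} proves the error estimates. The method is unchanged, so we refer to \cite{GS} for numerical experiments.

\section{Continuous Control Problem}\label{sec:cont}
We first fix the setting and then derive the two consequences of optimality that the error analysis uses.

\subsection{Notations}
The boundary of the bounded convex polygon $\Omega\subset\mathbb R^2$ is divided, up to finitely many points, into disjoint parts $\Gamma_C$, $\Gamma_D$ and $\Gamma_N$. Each is a finite union of open segments, $\Gamma_C$ is a single segment, and $\Gamma_N\ne\emptyset$. Bold letters denote vector valued objects, and inequalities between vectors are read componentwise. We write $\norm{\cdot}_{k,\Omega}$ for the norm of $H^k(\Omega)$, and $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$. On a segment $e$, a prime denotes the tangential derivative, and
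\[
|v|_{\delta,e}^2=\int_e\int_e\frac{|v(s)-v(t)|^2}{|s-t|^{1+2\delta}}\,ds\,dt,\qquad 0<\delta<1.
\]
The data are $\rho>0$, $\bff,\bu_d\in\bL^2(\Omega)$ and $\by_a,\by_b\in\mathbb R^2$. Set
\begin{align*}
\bV&=\{\bz\in\bH^1(\Omega):\bz=\bo\text{ on }\Gamma_D\cup\Gamma_C\},\\
\bQ&=\{\bx\in\bH^1(\Omega):\bx=\bo\text{ on }\Gamma_D\cup\Gamma_N\},\\
\bQ_{ad}&=\{\bx\in\bQ:\by_a\le\bx\le\by_b\text{ a.e. on }\Gamma_C\}.
\end{align*}
We assume $\by_a\le\bo\le\by_b$, so that $\bQ_{ad}\neq\emptyset$. The Poincar\'e inequality holds on $\bV$ and on $\bQ$. The bilinear forms are
\[
a(\bv,\bz)=\int_\Omega\nabla\bv:\nabla\bz\,dx,\qquad b(\bz,q)=-\int_\Omega q\,\nabla\cdot\bz\,dx.
\]
By the Babu\v ska--Brezzi theory \cite{GR}, for $\bg\in\bL^2(\Omega)$ and $\bx\in\bQ$ there is a unique pair $(\bv,\pi)\in(\bx+\bV)\times L^2(\Omega)$ with
\begin{equation}\label{S}
a(\bv,\bz)+b(\bz,\pi)=(\bg,\bz),\qquad b(\bv,q)=0\qquad\forall(\bz,q)\in\bV\times L^2(\Omega).
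\end{equation}
We write $\bv=S(\bg,\bx)$ and call $\pi$ its pressure. The map $S$ is linear and bounded into $\bH^1(\Omega)$.

\subsection{The model problem}
The problem is to minimize $j(\bx)=J(S(\bff,\bx),\bx)$ over $\bQ_{ad}$. Since $j$ is continuous and strongly convex and $\bQ_{ad}$ is closed and convex, there is exactly one minimizer $\by$. Let $\bu=S(\bff,\by)$, with pressure $p$. The adjoint state is $\bphi=S(\bu-\bu_d,\bo)$. Following the sign convention of \cite{GS}, we denote its pressure by $-r$. Define
\begin{equation}\label{ell}
\ell(\bx)=\rho\,a(\by,\bx)-a(\bx,\bphi)+b(\bx,r)+(\bu-\bu_d,\bx),\qquad\bx\in\bQ.
\end{equation}

\begin{proposition}[\bf Continuous optimality system]\label{prop:opt}
For $\bx\in\bQ$ and $\bth\in\bx+\bV$,
\begin{equation}\label{identity}
\rho\,a(\by,\bx)+(\bu-\bu_d,\bth)=\ell(\bx)+a(\bth,\bphi)-b(\bth,r).
\end{equation}
Moreover,
\begin{equation}\label{VI}
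\ell(\bx-\by)\ge0\qquad\forall\bx\in\bQ_{ad}.
\end{equation}
\end{proposition}

\begin{proof}
Identity \eqref{identity} is the equation for $\bphi$ tested with $\bth-\bx\in\bV$. For $\bth=S(\bo,\bx)$ its left side is $j'(\by)\bx$. Its last two terms then vanish by \eqref{S}, because $\bphi\in\bV$ and both $\bphi$ and $\bth$ are divergence free. Hence $\ell=j'(\by)$, which gives \eqref{VI}.
\end{proof}

As in \cite[Section 4]{GS}, the error estimates are proved under the assumption
\begin{equation}\label{reg}
\by,\bu,\bphi\in\bH^{\frac32+\delta}(\Omega),\qquad p,r\in H^{\frac12+\delta}(\Omega),\qquad 0<\delta\le\tfrac12.
\end{equation}
We abbreviate
\begin{align*}
A&=\norm{\by}_{\frac32+\delta,\Omega}+\norm{\bphi}_{\frac32+\delta,\Omega}+\norm{r}_{\frac12+\delta,\Omega},\\
B&=\norm{\by}_{\frac32+\delta,\Omega}+\norm{\bu}_{\frac32+\delta,\Omega}+\norm{p}_{\frac12+\delta,\Omega}.
\end{align*}
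Constants $C$ depend only on $\Omega$ and its boundary partition, on $\rho$, on the Sobolev indices, and on the shape regularity of the meshes.

\begin{remark}[\bf Regularity of the Stokes problem]\label{rem:H2}
We call the Stokes problem \emph{$H^2$ regular} if $\bv=S(\bg,\bo)$ and its pressure satisfy
\begin{equation}\label{H2}
\norm{\bv}_{2,\Omega}+\norm{\pi}_{1,\Omega}\le C\norm{\bg}\qquad\forall\bg\in\bL^2(\Omega).
\end{equation}
In \cite[Remarks 2.1 and 2.6]{GS} the boundary $\Gamma_N$ is required to meet $\Gamma_D$ at right angles in order to have this property. See \cite[Theorem A.1]{BK} for such corners and \cite{KO} for convex Dirichlet corners. Here \eqref{H2} affects only one exponent. We let $\kappa=0$ in general, and allow $\kappa=1$ when \eqref{H2} holds.
\end{remark}

\begin{proposition}[\bf Signorini conditions for the control]\label{prop:sig}
Assume \eqref{reg}, and let $\bmu=\rho\frac{\partial\by}{\partial\bn}-\frac{\partial\bphi}{\partial\bn}-r\bn$ on $\Gamma_C$. Then
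\begin{gather}
|\bmu|_{\delta,\Gamma_C}+|\by'|_{\delta,\Gamma_C}\le CA,\label{trace}\\
\ell(\bx)=\int_{\Gamma_C}\bmu\cdot\bx\,ds\qquad\forall\bx\in\bQ,\label{green}\\
\mu_i\,y_i'=0\quad\text{a.e. on }\Gamma_C,\qquad i=1,2.\label{compl}
\end{gather}
\end{proposition}

\begin{proof}
The matrix field $\bsi=\rho\nabla\by-\nabla\bphi-rI$ has entries in $H^{\frac12+\delta}(\Omega)$, and $\bmu=\bsi\bn$ with $\bn$ constant on $\Gamma_C$. The trace operator maps $H^{\frac12+k}(\Omega)$ boundedly into $H^k(\Gamma_C)$ for $k>0$ \cite{Grisvard}. Taking $k=\delta$ and $k=1+\delta$ gives \eqref{trace}.

By definition, $\ell(\bx)=(\bsi,\nabla\bx)+(\bu-\bu_d,\bx)$. If $\bx\in\bH^1_0(\Omega)$, then $\by\pm\bx\in\bQ_{ad}$, so $\ell(\bx)=0$ by \eqref{VI}. Thus $\nabla\cdot\bsi=\bu-\bu_d\in\bL^2(\Omega)$, and \eqref{green} is Green's formula. (It holds with the ordinary trace of $\bsi$, since dilation and mollification give smooth fields that converge to $\bsi$ in $H^{\frac12+\delta}$ and whose divergences converge in $L^2$.)

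Finally, $y_i$ is continuous, so the subset $U$ of $\Gamma_C$ on which it lies strictly between its bounds is open. Let $\bx\in\bQ$ have a trace whose $i$th component is in $C_c^\infty(U)$ and whose other component is zero. Then $\by\pm\varepsilon\bx\in\bQ_{ad}$ for small $\varepsilon$, so \eqref{VI} and \eqref{green} show that $\mu_i=0$ a.e. on $U$. On $\Gamma_C\setminus U$ the function $y_i\in H^1(\Gamma_C)$ takes at most two values. The derivative of an $H^1$ function vanishes a.e. on each of its level sets, so $y_i'=0$ a.e. there.
\end{proof}

\section{Discrete Control Problem}\label{sec:disc}
Take a shape regular triangulation $\cT_H$ of $\Omega$ that resolves the boundary partition. Splitting each triangle into four through its edge midpoints produces the fine mesh $\cT_h$, of mesh size $h=H/2$. The spaces $\bV_h\subset\bV$ and $\bQ_h\subset\bQ$ consist of the continuous piecewise linear fields on $\cT_h$, and $M_H$ consists of the piecewise constant functions on $\cT_H$. Put $\bQ_{ad}^h=\bQ_h\cap\bQ_{ad}$, which amounts to imposing the bounds at the nodes on $\Gamma_C$. If $\by\in\bH^{1+\tau}(\Omega)$ with $0<\tau\le1$, then its Lagrange interpolant $\cJ_h\by$ belongs to $\bQ_{ad}^h$, and \cite{DS}
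\begin{equation}\label{interp}
\norm{\by-\cJ_h\by}+h\norm{\nabla(\by-\cJ_h\by)}\le Ch^{1+\tau}\norm{\by}_{1+\tau,\Omega}.
\end{equation}

For $\bg\in\bL^2(\Omega)$ and any $\bx\in\bQ$, discrete or not, define $\tilde\bv=S_h(\bg,\bx)\in\bx+\bV_h$ and its pressure $\tilde\pi\in M_H$ by
\begin{equation}\label{Sh}
a(\tilde\bv,\bz_h)+b(\bz_h,\tilde\pi)=(\bg,\bz_h),\qquad b(\tilde\bv,q_H)=0\qquad\forall(\bz_h,q_H)\in\bV_h\times M_H.
\end{equation}
The following properties of this linear problem are standard.

\begin{proposition}[\bf Discrete Stokes problem]\label{prop:stokes}
The map $S_h$ is well defined and linear, and
\begin{equation}\label{stab}
\norm{\tilde\bv}_{1,\Omega}+\norm{\tilde\pi}\le C(\norm{\bg}+\norm{\nabla\bx}).
\end{equation}
If the solution of \eqref{S} satisfies $\bv-\bx\in\bH^{1+\tau}(\Omega)$ and $\pi\in H^\tau(\Omega)$ with $0<\tau\le1$, then
\begin{equation}\label{galerkin}
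h^{-\kappa}\norm{\bv-\tilde\bv}+\norm{\nabla(\bv-\tilde\bv)}+\norm{\pi-\tilde\pi}
\le Ch^\tau\big(\norm{\bv-\bx}_{1+\tau,\Omega}+\norm{\pi}_{\tau,\Omega}\big).
\end{equation}
\end{proposition}

\begin{proof}
Correct the Scott--Zhang interpolant \cite{SZ} of $\bz\in\bV$ at the midpoint of each coarse edge, so that its integral over that edge equals the integral of $\bz$. This operator $\bV\to\bV_h$ is uniformly bounded by scaling, and it preserves $b(\cdot,q_H)$ for $q_H\in M_H$. By Fortin's criterion, $(\bV_h,M_H)$ is uniformly inf-sup stable. Brezzi's theorem \cite[Chapter II, \S1]{GR} now gives unique solvability and \eqref{stab}. It also shows that $(\tilde\bv-\bx,\tilde\pi)$ is a quasi-best approximation of $(\bv-\bx,\pi)$ in $\bV\times L^2(\Omega)$, which is \eqref{galerkin} for $\kappa=0$.

For $\kappa=1$ put $\bd=\bv-\tilde\bv\in\bV$. Let $\bpsi=S(\bd,\bo)$ and $\tilde\bpsi=S_h(\bd,\bo)$ have pressures $\xi$ and $\tilde\xi$. Galerkin orthogonality, the case $\kappa=0$, $\tau=1$, and \eqref{H2} give the Aubin--Nitsche bound
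\[
\norm{\bd}^2=a(\bd,\bpsi-\tilde\bpsi)+b(\bd,\xi-\tilde\xi)+b(\bpsi-\tilde\bpsi,\pi-\tilde\pi)
\le Ch\norm{\bd}\big(\norm{\nabla\bd}+\norm{\pi-\tilde\pi}\big).\qedhere
\]
\end{proof}

The discrete control $\by_h$ is the unique minimizer of $J(S_h(\bff,\bx_h),\bx_h)$ over $\bQ_{ad}^h$. Let $\bu_h=S_h(\bff,\by_h)$, with pressure $p_H$. The minimizer is characterized by
\begin{equation}\label{VIh}
\rho\,a(\by_h,\bx_h-\by_h)+\big(\bu_h-\bu_d,S_h(\bo,\bx_h-\by_h)\big)\ge0\qquad\forall\bx_h\in\bQ_{ad}^h.
\end{equation}
The discrete adjoint state is $\bphi_h=S_h(\bu_h-\bu_d,\bo)$, with pressure $-r_H$. The computation in Proposition \ref{prop:opt}, carried out in the discrete spaces, turns \eqref{VIh} into the optimality system of \cite[Proposition 3.1]{GS}. The discrete solutions are therefore the same as there.

\section{Error Analysis}\label{sec:error}
We compare with the Galerkin approximations of the exact state and adjoint state,
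\[
\tilde\bu=S_h(\bff,\by),\qquad\tilde\bphi=S_h(\bu-\bu_d,\bo),
\]
whose pressures we denote by $\tilde p$ and $-\tilde r$. Under \eqref{reg}, estimate \eqref{galerkin} gives
\begin{align}
h^{-\kappa}\norm{\bu-\tilde\bu}+\norm{\nabla(\bu-\tilde\bu)}+\norm{p-\tilde p}&\le Ch^{\frac12+\delta}B,\label{estu}\\
\norm{\nabla(\bphi-\tilde\bphi)}+\norm{r-\tilde r}&\le Ch^{\frac12+\delta}A.\label{estphi}
\end{align}
Our first estimate needs no regularity.

\begin{theorem}[\bf Abstract estimate of control and velocity]\label{thm:abstract}
Let $\bx_h\in\bQ_{ad}^h$ and
\[
D=\norm{\nabla(\by-\bx_h)}+\norm{\bu-\tilde\bu}+\norm{\nabla(\bphi-\tilde\bphi)}+\norm{r-\tilde r}.
\]
Then
\[
\norm{\nabla(\by-\by_h)}^2+\norm{\bu-\bu_h}^2\le C\big(\ell(\bx_h-\by)+D^2\big).
\]
\end{theorem}

\begin{proof}
Put $\bet=\bx_h-\by_h$, $\bth=S_h(\bo,\bet)$ and $\bv_h=S_h(\bff,\bx_h)=\bu_h+\bth$. Since $\tilde\bu-\bv_h=S_h(\bo,\by-\bx_h)$, the stability bound \eqref{stab} gives
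\[
\norm{\bth}_{1,\Omega}\le C\norm{\nabla\bet},\qquad\norm{\bu-\bv_h}\le CD.
\]
Apply first \eqref{VIh}, and then \eqref{identity} with $\bx=\bet$:
\begin{align*}
\rho\norm{\nabla\bet}^2+\norm{\bth}^2
&\le\rho\,a(\bx_h,\bet)+(\bv_h-\bu_d,\bth)\\
&=\rho\,a(\bx_h-\by,\bet)+(\bv_h-\bu,\bth)+\ell(\bet)+a(\bth,\bphi)-b(\bth,r).
\end{align*}
Here $\ell(\bet)\le\ell(\bx_h-\by)$, by \eqref{VI} with $\bx=\by_h$. Also $\tilde\bphi\in\bV_h$ and $b(\tilde\bphi,\cdot)=0$ on $M_H$, so the equations \eqref{Sh} for $\bth$ give $a(\bth,\tilde\bphi)=0$ and $b(\bth,\tilde r)=0$. We may thus replace $\bphi$ and $r$ in the last two terms by $\bphi-\tilde\bphi$ and $r-\tilde r$. It follows that
\[
\rho\norm{\nabla\bet}^2+\norm{\bth}^2\le\ell(\bx_h-\by)+CD\norm{\nabla\bet}.
\]
Young's inequality finishes the proof, since $\by-\by_h=(\by-\bx_h)+\bet$ and $\bu-\bu_h=(\bu-\bv_h)+\bth$.
\end{proof}

It remains to bound the Signorini term. We use the integrated form of \eqref{key}, which is Lemma \ref{lem:product} in Subsection \ref{sub:local}.

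\begin{lemma}\label{lem:contact}
Under \eqref{reg},
\[
\ell(\cJ_h\by-\by)\le h^{1+2\delta}\,|\bmu|_{\delta,\Gamma_C}\,|\by'|_{\delta,\Gamma_C}\le Ch^{1+2\delta}A^2.
\]
\end{lemma}

\begin{proof}
Let $e$ run over the edges of $\cT_h$ on $\Gamma_C$. On $e$ the values of $\cJ_hy_i$ lie between the minimum and the maximum of $y_i$, so $|\cJ_hy_i-y_i|\le\norm{y_i'}_{L^1(e)}$. By \eqref{green}, \eqref{compl} and Lemma \ref{lem:product},
\[
\ell(\cJ_h\by-\by)\le\sum_{i,e}\norm{\mu_i}_{L^1(e)}\norm{y_i'}_{L^1(e)}
\le h^{1+2\delta}\sum_{i,e}|\mu_i|_{\delta,e}\,|y_i'|_{\delta,e}.
\]
The squares $e\times e$ do not overlap, so by the Cauchy--Schwarz inequality the last sum is at most $|\bmu|_{\delta,\Gamma_C}|\by'|_{\delta,\Gamma_C}$. Now use \eqref{trace}.
\end{proof}

\begin{theorem}[\bf Optimal error estimate of control and velocity]\label{thm:main}
Assume \eqref{reg}. Then
\begin{equation}\label{main}
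\begin{aligned}
\rho\norm{\nabla(\by-\by_h)}+\norm{\bu-\bu_h}
\le{}&Ch^{\frac12+\delta}\big(\norm{\by}_{\frac32+\delta,\Omega}+\norm{\bphi}_{\frac32+\delta,\Omega}+\norm{r}_{\frac12+\delta,\Omega}\big)\\
&+Ch^{\frac12+\delta+\kappa}\big(\norm{\by}_{\frac32+\delta,\Omega}+\norm{\bu}_{\frac32+\delta,\Omega}+\norm{p}_{\frac12+\delta,\Omega}\big)
\end{aligned}
\end{equation}
holds with $\kappa=0$. If the Stokes problem is $H^2$ regular, it holds with $\kappa=1$.
\end{theorem}

\begin{proof}
Choose $\bx_h=\cJ_h\by$ in Theorem \ref{thm:abstract}. Lemma \ref{lem:contact} bounds $\ell(\bx_h-\by)$, while \eqref{interp}, \eqref{estu} and \eqref{estphi} give $D\le Ch^{\frac12+\delta}(A+h^\kappa B)$. Take square roots.
\end{proof}

\begin{theorem}[\bf Error estimates of state and adjoint state]\label{thm:rest}
Under \eqref{reg},
\[
\norm{\nabla(\bu-\bu_h)}+\norm{p-p_H}+\norm{\nabla(\bphi-\bphi_h)}+\norm{r-r_H}\le Ch^{\frac12+\delta}(A+B).
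\]
\end{theorem}

\begin{proof}
By linearity, $\tilde\bu-\bu_h=S_h(\bo,\by-\by_h)$ and $\tilde\bphi-\bphi_h=S_h(\bu-\bu_h,\bo)$, with pressures $\tilde p-p_H$ and $r_H-\tilde r$. Bound these by \eqref{stab} and \eqref{main}, and add \eqref{estu} and \eqref{estphi}.
\end{proof}

\begin{remark}[\bf The pressure term]\label{rem:pressure}
The bound stated in \cite[Theorem 4.3]{GS} is \eqref{main} with $\kappa=1$ and without $\norm{p}_{\frac12+\delta,\Omega}$, for a constant that is only required to be independent of $h$. Put $N=A+\norm{\bu}_{\frac32+\delta,\Omega}$. If $N>0$, that statement follows from \eqref{main}: since $h\le\operatorname{diam}\Omega$, the pressure term is absorbed on multiplying the constant by $C(1+\norm{p}_{\frac12+\delta,\Omega}/N)$.

If $N=0$, the bound without the pressure would force $\bu_h=\bo$, and this can fail. Let $\bz_h$ be the fine mesh hat function at the midpoint of an interior coarse edge, multiplied by a unit tangent to that edge. Its normal component vanishes on all coarse edges, so $b(\bz_h,\cdot)=0$ on $M_H$. Since $\nabla\cdot\bz_h\ne0$, there is $p\in C_c^\infty(\Omega)$ with $b(\bz_h,p)\ne0$. For $\bff=\nabla p$ and $\bu_d=\bo$ we have $\by=\bu=\bphi=\bo$ and $r=0$, whereas $a(\bu_h,\bz_h)=(\bff,\bz_h)=b(\bz_h,p)\ne0$.
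\end{remark}

\begin{remark}[\bf Less regular solutions]
Theorem \ref{thm:abstract} also yields the rates in \cite[Remark 4.8]{GS}. Suppose that $\by,\bu,\bphi\in\bH^{1+\tau}(\Omega)$ and $p,r\in H^\tau(\Omega)$ with $0<\tau<\frac12$. In this range, differentiation maps $H^{1-\tau}(\Omega)$ boundedly into the dual of $H^\tau(\Omega)$ \cite[Section 1.4]{Grisvard}. With $\bsi=\rho\nabla\by-\nabla\bphi-rI$ we obtain
\[
|\ell(\bx)|\le C\big(\norm{\bsi}_{\tau,\Omega}+\norm{\bu-\bu_d}\big)\norm{\bx}_{1-\tau,\Omega}.
\]
Interpolating between the two bounds in \eqref{interp} gives $\norm{\cJ_h\by-\by}_{1-\tau,\Omega}=O(h^{2\tau})$. Hence $\ell(\cJ_h\by-\by)=O(h^{2\tau})$, and $D=O(h^\tau)$ by \eqref{interp} and \eqref{galerkin}. The errors in Theorems \ref{thm:main} and \ref{thm:rest} are then $O(h^\tau)$, by the same proofs. We make no claim of order $\frac12$ at the borderline $\tau=\frac12$, which also lies outside \cite[Theorem 4.3 and Remark 4.8]{GS}.
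\end{remark}

\subsection{A local estimate for two functions with vanishing product}\label{sub:local}

\begin{lemma}\label{lem:product}
Let $e$ be a segment of length $h_e$, let $0<\delta<1$, and let $\alpha,\beta\in H^\delta(e)$ satisfy $\alpha\beta=0$ a.e. Then
\[
\norm{\alpha}_{L^1(e)}\norm{\beta}_{L^1(e)}\le h_e^{1+2\delta}\,|\alpha|_{\delta,e}\,|\beta|_{\delta,e}.
\]
\end{lemma}

\begin{proof}
After a change on a null set, $\alpha\beta=0$ everywhere. If the left side of \eqref{key} is nonzero, then $\beta(s)=\alpha(t)=0$ and the two sides are equal. So \eqref{key} holds for all $s,t\in e$. Since $|s-t|\le h_e$, it follows that
\[
\int_e\int_e|\alpha(s)|\,|\beta(t)|\,ds\,dt
\le h_e^{1+2\delta}\int_e\int_e\frac{|\alpha(s)-\alpha(t)|}{|s-t|^{\frac12+\delta}}\,\frac{|\beta(s)-\beta(t)|}{|s-t|^{\frac12+\delta}}\,ds\,dt,
\]
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

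\end{document}
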